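\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Instance}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\title{Mixed membership estimation for categorical data\\ with unknown response scores: a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qing's Weighted Grade of Membership (WGoM) model assumes that the mean of a numerical response is linear in the subject's memberships. For categorical data, the numbers are scores that the analyst attaches to the categories. We determine how far the error bound for this model can be freed from that choice. We consider $N$ subjects, $J\le N$ items, a known sparsity level $\rho$, and fixed numbers of classes $K$ and categories $Q\ge3$. Each class has a pure subject, the parameter matrices are well conditioned, and the category probabilities have $s$ bounded derivatives as functions of the mean. Suppose that the correct scores, common to all items, lie within a bounded distance $\kappa$ of $0,1,\dots,Q-1$, and that the item parameters fill $[0,1]^K$ at resolution $1/n$. We prove that the minimax value of the largest per-subject error has order
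\[
\min\Big\{1,\ \sqrt{\log N/(\rho J)}+\kappa n^{-s}\Big\}.
\]
The first term is the rate for known scores. The second comes from two models that have different memberships but the same item parameters and exactly the same distribution of the data. For items on a regular lattice it equals $\kappa J^{-s/K}$. For items drawn independently from a density bounded below it disappears, even if the order of the categories is unknown. One algorithm, polynomial in time for fixed $K$ and $Q$, attains both rates.
\end{abstract}

\section{Introduction}\label{sec1}
Questionnaires, educational tests and rating platforms record which of several categories each subject selects for each item. Before such data are analyzed, the categories are usually replaced by numbers. Levels of agreement become consecutive integers, and a missing answer becomes zero. The data themselves contain only the labels. For an ordinal item the spacing of the scores is a convention, and for a nominal item so is their order.

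The Grade of Membership (GoM) model \cite{woodbury} describes each subject by a probability vector over $K$ latent classes. Chen and Gu \cite{chengu} gave a spectral estimator for binary responses. Qing \cite{qing} introduced the Weighted Grade of Membership (WGoM) model, in which the $N\times J$ response matrix $R$ has independent entries and $\E R=\Pi\Theta^\top$, while the response distribution is otherwise free. Theorem~1 of \cite{qing} shows that responses with any $Q$ prescribed values can be accommodated. The distribution is determined by the mean when $Q=2$, and it is not when $Q\ge3$. Theorem~2 of \cite{qing} bounds the error of the spectral algorithm SCGoMA, for every subject, by a quantity of order $\sqrt{\gamma\log(N+J)/(\rho J)}$. Here $\rho$ is the scale of $\Theta$ and $\rho\gamma$ bounds the variances. Later work treats locally dependent responses \cite{chg}, sub-Gaussian data \cite{qingsg} and matrix-valued data \cite{snider}. Minimax lower bounds for network models appear in \cite{jinke,kewang,noskov}.

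All of these results take the scale on which the mean is linear as given. This costs nothing in the polytomous GoM model of \cite{chg}, where every category probability is linear in the memberships, so that every scoring is valid. WGoM is more general because it asks for linearity under just one scoring. It is therefore natural to ask whether the bound of \cite{qing} can be kept when that scoring is known only approximately, or not at all.

Fitting the scores together with a low-rank model is the classical idea of optimal scaling \cite{kruskal,gifi}, and the sensitivity of conclusions to ordinal scores is well documented \cite{bond}. A wrong scoring applies an unknown function to each entry of $\E R$, so the closest theory concerns unknown links. Ganti, Balzano and Willett \cite{ganti} bound the error in estimating the transformed matrix, but not its factors. Yang et al.\ \cite{yang} and Lyu and Fu \cite{lyu} prove identifiability for simplex mixtures with unknown invertible distortions, and \cite{lyu} adds a finite-sample bound on the remaining nonlinearity. They allow a separate distortion for each item, which we do not, but their data are noiseless and their memberships fill the simplex. We know of no earlier minimax rate for memberships under unknown scores. With $K$ and $Q$ fixed, and under the conditioning and smoothness conditions of Section~\ref{sec2}, this paper makes three contributions.
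\begin{itemize}
\item We construct two WGoM models that generate the same labels in distribution. Their scorings are increasing and differ by at most $\kappa$, and they share item parameters on a lattice of spacing $1/n$. Their memberships differ by order $\kappa n^{-s}$ for at least half of the subjects, where $s$ is the smoothness of the category probabilities (Theorem~\ref{thm:nonid}).
\item We show that this is the whole cost of unknown scores. Over item parameters that fill the unit cube at resolution $1/n$, the minimax rate is the rate of \cite{qing} plus $\kappa n^{-s}$ (Theorem~\ref{thm:main}). The matching upper bound asks nothing of the memberships beyond what \cite{qing} asks.
\item We show that the same algorithm attains the rate of \cite{qing} when the item parameters are drawn independently from a density bounded below. It then needs neither the scores nor their order, only a bound on their size and the category whose score is zero (Theorem~\ref{thm:upper} and Proposition~\ref{prop:omega}). When $K>2s$, evenly spaced items can thus be polynomially worse than random ones.
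\end{itemize}

Several ingredients come from the theory of single-index regression. It is known there that discrete regressors can destroy identification \cite[Chapter 2]{horowitz}, and that an average derivative recovers the index up to scale \cite{stoker,hardle}. Reweighting a design to imitate a convenient distribution goes back at least to \cite{cook}; see also \cite{hirshberg}. In our problem the regressors are the item parameters. They are unobserved, and they are distorted by the same unknown function as the responses. The lower bound must therefore keep one family of distributions valid for all subjects under two scorings. The upper bound must choose a scoring without knowing which estimate of the item parameters is correct.

\subsection{Notation and organization}
We write $[m]=\{1,\dots,m\}$, $\Delta$ for the probability simplex in $\R^K$, and $e_k$ for its vertices. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_k$ and $\lambda_k$ are the $k$-th largest singular value and eigenvalue. For $f:[0,1]\to\R$ with Lipschitz $(s-1)$-th derivative, put
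\[
\|f\|_{(s)}=\max\{|f(0)|,\dots,|f^{(s-1)}(0)|,\ \|f^{(s)}\|_\infty\},\qquad \osc f=\max f-\min f.
\]
By Taylor's formula, $\|f^{(r)}\|_\infty\le3\|f\|_{(s)}$ for $0\le r\le s$. The integers $K\ge2$, $Q\ge3$, $s\ge1$ and a number $L\ge\max(32,4K,Q)$ are fixed. Positive constants $c,C$ depend only on $(K,Q,s,L)$, and $O(x)$ denotes a scalar, vector or matrix whose entries are at most $Cx$ in absolute value. Throughout, $N\ge J\ge2^K$, the number $\rho\in(0,1]$ is known, and
\[
\eps=\sqrt{\frac{\log N}{\rho J}}\ \ge\ \frac1J.
\]

Section~\ref{sec2} gives the model and the non-identifiability theorem. Section~\ref{sec3} describes the algorithm, Section~\ref{sec4} states the rates, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

\section{WGoM with unknown scores}\label{sec2}
We observe a matrix of labels $Y\in\{0,\dots,Q-1\}^{N\times J}$. Category $0$ is a baseline, for example ``no response''. A \emph{scoring} is a vector $b=(b_0,\dots,b_{Q-1})$ with $b_0=0$, and $b(Y)$ is the matrix with entries $b_{Y(i,j)}$.

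\begin{defin}\label{def:model}
Let $\Pi$ have rows $\pi_1,\dots,\pi_N\in\Delta$ and let $B$ have rows $\beta_1,\dots,\beta_J\in[0,1]^K$. Let $f=(f_1,\dots,f_{Q-1})$ be nonnegative functions on $[0,1]$ with sum at most $1$, and let $a$ be a scoring such that
\begin{equation}\label{eq:linear}
\sum_{q=1}^{Q-1}a_qf_q(x)=x\qquad\text{for }x\in[0,1].
\end{equation}
Under the model $(\Pi,B,a,f)$, the entries of $Y$ are independent and
\[
\PP(Y(i,j)=q)=\rho f_q(\pi_i^\top\beta_j),\qquad q\in[Q-1].
\]
\end{defin}

By \eqref{eq:linear}, $R=a(Y)$ follows the WGoM model with $\Theta=\rho B$, and its variances are at most $\rho\|a\|_\infty^2$. For bounded known scores, the bound of \cite{qing} therefore has order $\eps$. Here $\Pi$, $B$, $a$ and $f$ are all unknown. Our target is $\Pi$, with the losses
\[
\ell(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[N]}\|\hat\pi_i-\mathcal P\pi_i\|_1,\qquad
\bar\ell(\hat\Pi,\Pi)=\min_{\mathcal P}\frac1N\sum_{i=1}^N\|\hat\pi_i-\mathcal P\pi_i\|_1,
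\]
where $\mathcal P$ runs over permutation matrices. Both are pseudometrics, and $\bar\ell\le\ell\le2$ on membership matrices. The first condition is the one used in \cite{qing}.

\begin{con}\label{c1}
Each class $k$ has a pure subject $i_k$, that is, $\pi_{i_k}=e_k$. Moreover, $\lambda_K(\Pi^\top\Pi)\ge N/L$ and $\lambda_K(B^\top B)\ge J/L$.
\end{con}

\begin{con}\label{c2}
We have $\|f_q\|_{(s)}\le L$ for all $q$. A working scoring $a^\circ$ with $\|a^\circ\|_\infty\le L$ and a radius $\kappa\in[0,L]$ are given, and $\|a-a^\circ\|_\infty\le\kappa$.
\end{con}

The case $\kappa=0$ means that the scores are known. The case $a^\circ=0$, $\kappa=L$ describes nominal labels.

\begin{rem}
For ordinal data, smoothness of order $s=1$ is automatic. Suppose that $a_q-a_{q-1}\ge1/L$ and that the family is \emph{stochastically increasing}, meaning that each tail $T_q=\sum_{r\ge q}f_r$ is nondecreasing. Equation \eqref{eq:linear} reads $\sum_q(a_q-a_{q-1})T_q(x)=x$. Hence each $T_q$ is $L$-Lipschitz, and so is $f_q=T_q-T_{q+1}$.
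\end{rem}

The last condition measures the diversity of the items. It is empty when $n=1$.

\begin{con}[Resolution $n$]\label{c3}
Partition $[0,1]^K$ into $n^K$ cubes of side $1/n$, called cells. Every cell contains $\beta_j$ for at least $J/(Ln^K)$ indices $j$.
\end{con}

For $n\ge2$ with $n^K\le J$, call $B$ an \emph{$n$-lattice} if every $\beta_j$ is the center of a cell and every center is used at least $\lfloor J/n^K\rfloor$ times.

\begin{thm}[Non-identifiability]\label{thm:nonid}
Let $a^\circ=(0,1,\dots,Q-1)$ and $0<\kappa\le1$, and let $B$ be an $n$-lattice. There are two models $(\Pi,B,a,f)$ and $(\tilde\Pi,B,\tilde a,\tilde f)$ such that:
\begin{description}
\item[(1)] both satisfy Conditions \ref{c1}--\ref{c3}, with strictly increasing scorings and stochastically increasing families;
\item[(2)] $Y$ has the same distribution under both;
\item[(3)] $\bar\ell(\tilde\Pi,\Pi)\ge c\kappa n^{-s}$.
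\end{description}
\end{thm}

Three categories are needed. With two, a change of scoring only multiplies $R$ by a constant.

\begin{rem}
The mechanism can be checked by hand. Take $K=2$, $Q=3$, $\rho=1$, and the following stochastically ordered distributions.
\[
\begin{array}{l|cccc}
 &F_1&F_2&F_3&F_4\\\hline
60\times\text{probabilities of }0,1,2&(50,5,5)&(41,14,5)&(39,6,15)&(30,15,15)\\
\text{mean under }(0,1,2)&0.25&0.40&0.60&0.75\\
\text{mean under }(0,\tfrac43,\tfrac53)&0.25&0.45&0.55&0.75
\end{array}
\]
Let the items be $(\frac14,\frac14)$, $(\frac14,\frac34)$, $(\frac34,\frac14)$, $(\frac34,\frac34)$. Pure subjects respond according to $F_1$ and $F_4$. A subject who responds to the four items according to $F_1,F_2,F_3,F_4$ has membership $(0.7,0.3)$ under the first scoring and $(0.6,0.4)$ under the second.
\end{rem}

\section{An algorithm for membership estimation}\label{sec3}
For a scoring $b$, let $X_b=b(Y)/\rho$ and let $x_{b,i}\in\R^J$ be its $i$-th row. Then
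\begin{equation}\label{eq:hb}
\E X_b(i,j)=h_b(\pi_i^\top\beta_j),\qquad h_b(x)=x+d_b(x),\qquad d_b=\sum_q(b_q-a_q)f_q.
\end{equation}
Note that $\|d_b\|_\infty\le\|b-a\|_\infty$ and $\|d_b\|_{(s)}\le QL\|b-a\|_\infty$. The matrix $\E X_b$ can have full rank, and $h_b$ need not be monotone.

\subsection{The oracle case}
Suppose that we knew the mean $h_b(\pi_i^\top u)$ for every possible item $u\in[0,1]^K$. Let $M=\lceil96QL^3\rceil$, and for $m\in[M-1]$ define the probability densities
\[
\zeta_m(x)=M(1-|Mx-m|)_+,\qquad \chi_m(u)=\prod_{k=1}^K\zeta_m(u_k).
\]
For a Lipschitz function $h$ and $\pi\in\Delta$, put $y_m(h,\pi)=\int h'(\pi^\top u)\chi_m(u)\,du$.

\begin{lem}\label{lem:ideal}
Let $h$ be Lipschitz on $[0,1]$.
\begin{description}
\item[(a)] $-\int h(\pi^\top u)\nabla\chi_m(u)\,du=y_m(h,\pi)\,\pi$ for all $\pi\in\Delta$.
\item[(b)] $y_m(h,e_1)=\dots=y_m(h,e_K)$.
\item[(c)] $\max_m|y_m(h,e_1)|\ge\osc h-2\|h'\|_\infty/M$.
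\end{description}
\end{lem}

Part (a) is the average derivative identity. It says that $K$ linear functionals of a subject's mean responses return a multiple of its membership vector, under any scoring. Part (b), which comes from the symmetry of $\chi_m$, says that all pure subjects have the same multiplier. This will force the multipliers of the other subjects to agree as well, however few mixed subjects there are. Part (c) keeps the common multiplier away from zero.

\subsection{The real case}
We replace the integral by a weighted sum over the items. For $W\in\R^{J\times K}$ with rows $w_j$, define
\[
D_m(W,B)=\sup_{\pi\in\Delta}\ \sup_{\|h\|_{(s)}\le1}\Big\|\frac1J\sum_{j=1}^Jh(\pi^\top\beta_j)w_j+\int h(\pi^\top u)\nabla\chi_m(u)\,du\Big\|_\infty .
\]
Let $\Lambda=2L(8Ks^2)^KM^{K+1}$. The best accuracy available with bounded weights is
\begin{equation}\label{eq:omega}
\omega(B)=\max_{m\in[M-1]}\ \min_{W\in[-\Lambda,\Lambda]^{J\times K}}D_m(W,B).
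\end{equation}

Good weights require $B$, and a good estimate of $B$ requires the correct scoring. Algorithm~\ref{alg} avoids this circle by building weights from every candidate scoring and testing each candidate against all of them. The correct scoring passes every test, including those built from wrong candidates, because its mean is exactly linear. Any candidate that passes has in particular passed the tests built from the correct scoring. By Lemma~\ref{lem:ideal}, its memberships are then accurate, even if its scores are not.

The candidates form the grid
\[
\mathcal A=\{b:\ b_0=0,\ \|b-a^\circ\|_\infty\le\kappa,\ J(b-a^\circ)\in\mathbb Z^Q\}.
\]
We use the successive projection (SP) algorithm. It repeats the following step $K$ times: select a vector of largest Euclidean norm among those not yet selected, and project all vectors onto its orthogonal complement. In Steps 2, 4 and 5, ties are broken by fixed rules that use only the rows in the fold concerned.

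\begin{algorithm}[ht]
\caption{Calibrated scaling for grade of membership analysis}\label{alg}
\begin{algorithmic}[1]
\Require The labels $Y$ and the quantities $K,Q,s,L,\rho,a^\circ,\kappa$.
\Ensure $\hat\Pi$.
\State Assign the subjects independently and uniformly to folds $F_1,\dots,F_{K+2}$.
\State For $b\in\mathcal A$ and $g\in[K+2]$, let $\hat V_{b,g}\in\R^{J\times K}$ contain the top $K$ right singular vectors of $X_b(F_g,:)$. Let $\tilde V_{b,g}$ be $\sqrt J\hat V_{b,g}$ with entries clipped to $[-\Lambda,\Lambda]$.
\State For $b\in\mathcal A$, put $z_{b,i}=\hat V_{b,g}\tilde V_{b,g}^\top x_{b,i}/J$, where $g$ is the first fold not containing $i$. Run SP on $z_{b,1},\dots,z_{b,N}$ to get indices $\hat\imath_1,\dots,\hat\imath_K$. Let $\hat\pi_{b,i}$ minimize $\|z_{b,i}-\sum_k\pi(k)z_{b,\hat\imath_k}\|_2$ over $\pi\in\Delta$, choosing $\hat\pi_{b,\hat\imath_k}=e_k$. These rows form $\hat\Pi_b$.
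\State Let $\mathcal B_g$ consist of the matrices $\sqrt J\hat V_{b,g}T$ with entries clipped to $[0,1]$, where $b\in\mathcal A$ and $T$ is a $K\times K$ matrix with entries in $[-1,1]\cap J^{-1}\mathbb Z$.
\State For each $\hat B\in\mathcal B_g$ and $m\in[M-1]$, minimize $D_m(W,\hat B)$ over $[-\Lambda,\Lambda]^{J\times K}$ to within $1/J$. Collect the solutions in $\mathcal W_g$.
\State For $b\in\mathcal A$, compute
\[
\Gamma(b)=\max_g\ \max_{W\in\mathcal W_g}\ \min_{H\in\R^{K\times K}}\ \max_{i\notin F_g}\big\|W^\top x_{b,i}/J-H\hat\pi_{b,i}\big\|_\infty .
\]
\State Call $b$ admissible if $\sigma_2(X_b)\ge\sqrt{NJ}/(2L)$. Let $\hat b$ minimize $\Gamma$ over admissible $b$, with $\hat b=a^\circ$ if there is none. Return $\hat\Pi=\hat\Pi_{\hat b}$.
\end{algorithmic}
\end{algorithm}

Steps 2 and 3 are a cross-fitted form of SCGoMA. The algorithm does not use $n$.

The running time is polynomial in $N$ for fixed $(K,Q,s,L)$. All the lists have polynomial size, and the minimum in Step~6 is a linear program. In Step~5, restricting $\pi$ to a grid changes $D_m$ by at most $C$ times the grid spacing. For fixed $\pi$, each coordinate inside the norm is a linear functional $\Phi$ of $h$, and Taylor's formula gives
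\[
\sup_{\|h\|_{(s)}\le1}|\Phi(h)|=\sum_{r<s}\frac{|\Phi(x^r)|}{r!}+\int_0^1\frac{|\Phi((x-t)_+^{s-1})|}{(s-1)!}\,dt,
\]
where $(x-t)_+^0=\mathbf 1\{x>t\}$. The integrand has total variation at most $C$, so a Riemann sum reduces Step~5 to a linear program of polynomial size. The exponent and the constants are large. The purpose of the algorithm is to show that the lower bound is sharp.

\section{Theoretical results}\label{sec4}
The first result holds for every item matrix that satisfies Condition~\ref{c1}.

\begin{thm}\label{thm:upper}
Under Conditions \ref{c1} and \ref{c2}, with probability at least $1-CN^{-5}$, the output of Algorithm~\ref{alg} satisfies
\[
\ell(\hat\Pi,\Pi)\le C\bigg(\sqrt{\frac{\log N}{\rho J}}+\kappa\,\omega(B)\bigg).
\]
\end{thm}

\begin{prop}\label{prop:omega}
\textup{(a)} Under Condition~\ref{c3}, $\omega(B)\le Cn^{-s}$. \textup{(b)} If $\beta_1,\dots,\beta_J$ are drawn independently from a density on $[0,1]^K$ that is at least $1/L$, then $\omega(B)\le C\sqrt{\log N/J}$ with probability at least $1-CN^{-5}$.
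\end{prop}

Together with Theorem~\ref{thm:nonid}, these bounds determine the minimax rate.

\begin{thm}[Main result]\label{thm:main}
Let $a^\circ=(0,1,\dots,Q-1)$, $\kappa\in[0,L]$, and let $n\ge1$ satisfy $n^K\le J$. With the supremum taken over all models satisfying Conditions \ref{c1}--\ref{c3},
\[
c\min\{1,\eps+\kappa n^{-s}\}\ \le\ \inf_{\hat\Pi}\ \sup\ \E\,\ell(\hat\Pi,\Pi)\ \le\ C\min\{1,\eps+\kappa n^{-s}\}.
\]
For $n\ge2$, the lower bound holds even when $B$ is a known $n$-lattice.
\end{thm}

When $\eps\le1$, the rate of \cite{qing} therefore survives over this class exactly when $\kappa n^{-s}=O(\eps)$. The following instances describe three kinds of item parameters.

\begin{Ex}[Arbitrary items]
Take $n=1$, so that $B$ is restricted only by Condition~\ref{c1}. The rate is $\min\{1,\eps+\kappa\}$. No estimator is uniformly consistent for fixed $\kappa>0$, and the bound of \cite{qing} can be retained only if the scores are known to the accuracy of that bound.
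\end{Ex}

\begin{Ex}[Evenly spaced items]
Let $J=n^K$, with one item at the center of each cell, and let $\kappa=1$. The rate is $\min\{1,\eps+J^{-s/K}\}$. For $\rho=1$ and $N$ polynomial in $J$, the term $J^{-s/K}$ dominates precisely when $K>2s$. For example, with Lipschitz category probabilities and five classes, the rate is $J^{-1/5}$.
\end{Ex}

\begin{Ex}[Random items and nominal labels]
Let the entries of $B$ be independent and uniform on $[0,1]$, as in the simulations of \cite{qing} with nonnegative item parameters. Since $\E\beta_j\beta_j^\top\succeq I/12$, Hoeffding's inequality gives $\lambda_K(B^\top B)\ge J/L$ with probability at least $1-Ce^{-cJ}$. Take $a^\circ=0$ and $\kappa=L$, so that not even the order of the scores is known. Theorem~\ref{thm:upper} and Proposition~\ref{prop:omega}(b) give $\ell(\hat\Pi,\Pi)\le C\eps$ with high probability. By Lemma~\ref{lem:fano} in the Appendix, this order is optimal even for known scores.
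\end{Ex}

\begin{rem}
SCGoMA with a fixed wrong scoring does not gain from a finer lattice, even without noise. Take $K=2$ and a lattice whose points are used equally often. Use the family \eqref{eq:family} below with $\psi(x)=c_1x(1-x)$ for a small $c_1$. The scoring $\tilde a$ defined there has $h(x)=x+\kappa\psi(x)$, where $\kappa\le1$. Let one subject have $\pi=(\frac14,\frac34)$, and divide the others equally between the two pure classes.

Run SCGoMA on $\E\tilde a(Y)$ and let $N\to\infty$. The leading right singular space tends to the span of the two pure rows. The mixed row equals $\frac14h(\beta_{j1})+\frac34h(\beta_{j2})+\frac3{16}c_1\kappa(\beta_{j1}-\beta_{j2})^2$. By the symmetry of the lattice, its projection has coordinates $(\frac14+\xi,\frac34+\xi)$, where
\[
\xi=\frac{3c_1\kappa}{16}\cdot\frac{\sum_j(\beta_{j1}-\beta_{j2})^2\,(h(\beta_{j1})+h(\beta_{j2}))}{\sum_j(h(\beta_{j1})+h(\beta_{j2}))^2}.
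\]
The last ratio lies in $[c,1]$ for every $n\ge2$. SP selects pure rows, and the estimate of $\frac14$ tends to $(\frac14+\xi)/(1+2\xi)$. Its error has order $\kappa$, whatever the value of $n$.
\end{rem}

\section{Conclusion}\label{sec5}
With three or more categories, the freedom that WGoM leaves to the response distribution makes the memberships depend on the scores. Under Conditions \ref{c1}--\ref{c3}, the resulting error has exact order $\kappa n^{-s}$, the product of the uncertainty in the scores and a power of the spacing of the items. Lattices attain this error, and random items remove it.

Our results require a scoring common to all items, fixed $K$ and $Q$, a known $\rho$, and $N\ge J$. We do not know the rate when $Q$ grows or when the responses are continuous. We also do not know whether $\omega(B)$ describes the difficulty of each individual item matrix. A practical algorithm with the guarantee of Theorem~\ref{thm:upper} would be useful.

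\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:nonid}}
\begin{proof}
Fix an infinitely differentiable function $\varphi$ of period $1$ with $\varphi(t)=t$ for $|t|\le1/4$. For a small constant $c_1\in(0,1]$, put
\[
\alpha=c_1n^{1-s},\qquad \psi(x)=\frac{\alpha}{2n}\varphi(2nx).
\]
Then $\|\psi^{(r)}\|_\infty\le Cc_1$ for $0\le r\le s$, and
\begin{equation}\label{eq:saw}
\psi(x+v)=\alpha v\qquad\text{for }x\in(2n)^{-1}\mathbb Z,\ |v|\le1/(8n).
\end{equation}

\emph{The families.} With $S=Q(Q-1)/2\ge3$, define
\begin{equation}\label{eq:family}
f_1(x)=\frac xS+2\psi(x),\qquad f_2(x)=\frac xS-\psi(x),\qquad f_q(x)=\frac xS\quad(q\ge3).
\end{equation}
For $\psi=0$, this is the family used in the proof of Theorem~1 of \cite{qing}. For small $c_1$, each $f_q$ is increasing and vanishes at $0$, and $\sum_qf_q\le\sum_qf_q(1)=2/Q$. Equation \eqref{eq:linear} holds with $a=a^\circ$.

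Let $\tilde a_1=1+\kappa/3$, $\tilde a_2=2-\kappa/3$, and $\tilde a_q=q$ otherwise. This scoring is strictly increasing, and
\[
h(x):=\sum_q\tilde a_qf_q(x)=x+\frac\kappa3\big(f_1(x)-f_2(x)\big)=x+\kappa\psi(x).
\]
For small $c_1$, $h$ is an increasing diffeomorphism of $[0,1]$. Put $\tilde f_q=f_q\circ h^{-1}$. These functions are increasing and nonnegative, have sum at most $1$, and satisfy \eqref{eq:linear} with $\tilde a$. As $c_1\to0$, the derivatives of $h$ up to order $s$ tend to those of the identity, uniformly in $x$, $n$ and $\kappa$. By the chain rule, the same holds for $h^{-1}$, and the derivatives of $f_q$ and $\tilde f_q$ up to order $s$ tend to those of $x/S$. We can therefore fix $c_1$ so that $\|f_q\|_{(s)}\le1$ and $\|\tilde f_q\|_{(s)}\le1$. Thus Condition~\ref{c2} holds for both models.

\emph{The memberships.} Write $p(t)=(\frac12+t,\frac12-t,0,\dots,0)^\top$, and let $t_0=1/(8n)$ and $t_1=(1+\kappa\alpha)t_0$. In both models, give each class the same $\lfloor N/(2K)\rfloor\ge N/(4K)$ pure subjects. The other subjects, of whom there are at least $N/2$, have membership $p(t_0)$ in $\Pi$ and $p(t_1)$ in $\tilde\Pi$. The pure subjects give $\lambda_K(\Pi^\top\Pi)\ge N/(4K)$, and likewise for $\tilde\Pi$. Each center is used at least $J/(2n^K)$ times. A uniformly chosen center has covariance $(1-n^{-2})I/12\succeq I/16$, so $\lambda_K(B^\top B)\ge J/32$. This proves (1).

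\emph{Equality of the distributions.} The numbers $\beta_{jk}$ and $(\beta_{j1}+\beta_{j2})/2$ lie in $(2n)^{-1}\mathbb Z$. By \eqref{eq:saw}, $h(\beta_{jk})=\beta_{jk}$ and
\[
h\big(p(t_0)^\top\beta_j\big)=\frac{\beta_{j1}+\beta_{j2}}2+(1+\kappa\alpha)t_0(\beta_{j1}-\beta_{j2})=p(t_1)^\top\beta_j.
\]
Hence $\tilde\pi_i^\top\beta_j=h(\pi_i^\top\beta_j)$, and so $\tilde f_q(\tilde\pi_i^\top\beta_j)=f_q(\pi_i^\top\beta_j)$, for all $i,j,q$. This proves (2).

\emph{Separation.} We have $\|p(t_1)-p(t_0)\|_1=c_1\kappa n^{-s}/4$. The identity permutation therefore gives average error at least $c_1\kappa n^{-s}/8$. Any other permutation moves the pure subjects of at least two classes and gives average error at least $1/K$. This proves (3).
\end{proof}

\subsection{Proof of Lemma \ref{lem:ideal}}
\begin{proof}
The function $\chi_m$ is Lipschitz and vanishes on the boundary of the cube. Also, $\nabla_uh(\pi^\top u)=h'(\pi^\top u)\pi$ almost everywhere. Integration by parts gives (a). Every marginal of $\chi_m$ is $\zeta_m$, so $y_m(h,e_k)=\int h'\zeta_m$ for every $k$, which is (b).

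Let $\bar h_m$ be the average of $h$ over $[(m-1)/M,m/M]$. Then $\int h'\zeta_m=-\int h\zeta_m'=M(\bar h_{m+1}-\bar h_m)$. Any two of these $M$ averages thus differ by at most $\max_m|y_m(h,e_1)|$. On each interval, $h$ is within $\|h'\|_\infty/M$ of its average. This gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We use two published results, in the following special cases.
\begin{itemize}
\item \emph{Matrix Bernstein inequality} \cite[Theorem 1.6]{tropp}. Let $Z$ be an $N\times J$ matrix, $J\le N$, with independent centered entries that are bounded by $u$ and have variances at most $v$. Then $\PP(\|Z\|\ge t)\le2N\exp\{-t^2/(2Nv+2ut/3)\}$.
\item \emph{Robustness of SP} \cite[Theorem 3]{gillis}. Let $A\in\R^{J\times K}$ have columns of norm at most $1$ and $\sigma_K(A)\ge L^{-1/2}$. Let $\pi_1,\dots,\pi_N\in\Delta$ include $e_1,\dots,e_K$, and let $\|z_i-A\pi_i\|_2\le\delta\le c$ for all $i$. Then SP returns indices that, after reordering, satisfy $\|z_{\hat\imath_k}-Ae_k\|_2\le C\delta$ for all $k$.
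\end{itemize}

\begin{proof}
Put $\delta=\eps+\kappa\omega(B)$. Since $\ell\le2$, we may assume that $\delta$, and hence $\eps$, is below a sufficiently small constant. Rounding $a$ toward $a^\circ$ gives $b^*\in\mathcal A$ with $\|b^*-a\|_\infty\le1/J\le\eps$. Write $\eps_b=\eps+\|b-a\|_\infty$.

\medskip\noindent\emph{Step 1: the good event.} With probability at least $1-CN^{-5}$, the following hold for all $b\in\mathcal A$ and all folds $g$:
\begin{align}
&\sigma_K(\Pi(F_g,:))\ge c\sqrt N,\label{E1}\\
&\|X_b-\E X_b\|\le C\sqrt{NJ}\,\eps,\label{E2}\\
&\|W^\top(x_{b,i}-\E x_{b,i})\|_\infty\le CJ\eps\quad\text{for all }i\notin F_g,\ W\in\mathcal W_g\cup\{\tilde V_{b,g}\}.\label{E3}
\end{align}
For \eqref{E1}, the matrix $\sum_i\mathbf 1\{i\in F_g\}\pi_i\pi_i^\top$ has mean $\Pi^\top\Pi/(K+2)$. Hoeffding's inequality for its entries gives failure probability at most $Ce^{-cN}$.

The entries of $X_b$ are bounded by $2L/\rho$ and have variances at most $4L^2/\rho$. All the lists have at most $N^C$ elements. The matrix Bernstein inequality and a union bound give $\|X_b-\E X_b\|\le C(\sqrt{N\log N/\rho}+\log N/\rho)$, which implies \eqref{E2}.

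For \eqref{E3}, condition on the folds and on $Y(F_g,:)$. The matrices $W$ are then fixed, with entries bounded by $\Lambda$, and the rows outside $F_g$ keep their distribution. The scalar Bernstein inequality and a union bound give the bound $C(\sqrt{J\log N/\rho}+\log N/\rho)=CJ(\eps+\eps^2)$.

The rest of the proof is deterministic on this event.

\medskip\noindent\emph{Step 2: the candidate memberships.} We show that
\begin{equation}\label{eq:pilot}
\ell(\hat\Pi_b,\Pi)\le C\eps_b\qquad\text{for all }b\in\mathcal A.
\end{equation}
Fix $b$ and $g$, drop these subscripts from $\hat V$ and $\tilde V$, and put $\hat P=\hat V\hat V^\top$. Let $Z=X_b(F_g,:)-\Pi(F_g,:)B^\top$. By \eqref{eq:hb} and \eqref{E2}, $\|Z\|\le C\sqrt{NJ}\eps_b$. Weyl's inequality gives $\|X_b(F_g,:)(I-\hat P)\|=\sigma_{K+1}(X_b(F_g,:))\le\|Z\|$. Hence $\|\Pi(F_g,:)B^\top(I-\hat P)\|\le2\|Z\|$, and by \eqref{E1},
\begin{equation}\label{eq:subspace}
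\|(I-\hat P)B\|\le C\sqrt J\eps_b.
\end{equation}

Let $V=B(B^\top B)^{-1/2}$. Its columns are orthonormal, and its rows have norm at most $\sqrt{KL/J}$. Thus the entries of $\sqrt JVV^\top\hat V$ lie in $[-\Lambda,\Lambda]$. Clipping gives the nearest matrix with this property, so
\[
\|\tilde V-\sqrt J\hat V\|_F\le\sqrt J\|(I-VV^\top)\hat V\|_F=\sqrt J\|(I-\hat P)V\|_F\le C\sqrt J\eps_b.
\]
The equality holds because both squared norms equal $K-\|V^\top\hat V\|_F^2$. Now take $g$ to be the fold used for subject $i$ in Step~3 of the algorithm, and write
\[
z_{b,i}-\frac{B\pi_i}{\sqrt J}=\frac{\hat V\tilde V^\top(x_{b,i}-B\pi_i)}J+\frac{\hat V(\tilde V-\sqrt J\hat V)^\top B\pi_i}J-\frac{(I-\hat P)B\pi_i}{\sqrt J}.
\]
The first term has norm at most $C\eps_b$ by \eqref{eq:hb} and \eqref{E3}. So does the second, because $\|B\pi_i\|_2\le\sqrt J$, and so does the third, by \eqref{eq:subspace}.

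If $\eps_b$ exceeds a small constant, \eqref{eq:pilot} is trivial. Otherwise, apply the robustness of SP with $A=B/\sqrt J$. After reordering, the matrix $\hat A$ of selected vectors satisfies $\|\hat A-A\|\le C\eps_b$. The definition of $\hat\pi_{b,i}$ gives
\[
\|A(\hat\pi_{b,i}-\pi_i)\|_2\le\|\hat A\hat\pi_{b,i}-z_{b,i}\|_2+C\eps_b\le\|\hat A\pi_i-z_{b,i}\|_2+C\eps_b\le C\eps_b.
\]
Since $\sigma_K(A)\ge L^{-1/2}$, this proves \eqref{eq:pilot}.

\medskip\noindent\emph{Step 3: the selected scoring passes every test.} We have $\sigma_2(\Pi B^\top)\ge\sigma_K(\Pi)\sigma_K(B)\ge\sqrt{NJ}/L$. By \eqref{eq:hb} and \eqref{E2}, $b^*$ is admissible. For every $W\in\mathcal W_g$ and $i\notin F_g$, equations \eqref{eq:hb}, \eqref{E3} and \eqref{eq:pilot} give
\[
W^\top x_{b^*,i}/J=(W^\top B/J)\pi_i+O(\eps)=(W^\top B/J)\mathcal P^\top\hat\pi_{b^*,i}+O(\eps),
\]
where $\mathcal P$ attains $\ell(\hat\Pi_{b^*},\Pi)$. Therefore $\hat b$ is admissible and
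\begin{equation}\label{eq:pass}
\Gamma(\hat b)\le\Gamma(b^*)\le C\eps.
\end{equation}

Write $h=h_{\hat b}$ and $d=d_{\hat b}$. Admissibility and \eqref{E2} imply
\[
\frac{\sqrt{NJ}}{4L}\le\sigma_2(\E X_{\hat b})\le\|\E X_{\hat b}-h(0)\mathbf 1\mathbf 1^\top\|_F\le\sqrt{NJ}\,\osc h.
\]
Also, $\|h'\|_\infty\le6QL^2$. By Lemma~\ref{lem:ideal}(b,c) and the choice of $M$, there is an $m$ for which
\begin{equation}\label{eq:ystar}
y_*:=y_m(h,e_1)=\dots=y_m(h,e_K)\qquad\text{satisfies}\qquad|y_*|\ge1/(8L).
\end{equation}
We fix this $m$.

\medskip\noindent\emph{Step 4: every fold supplies an accurate test.} The entries of $\hat V_{b^*,g}^\top B/\sqrt J$ lie in $[-1,1]$. Round them to obtain a matrix $T$ as in Step~4 of the algorithm. Clipping to $[0,1]$ does not increase the distance to $B$. So, by \eqref{eq:subspace}, some $\hat B\in\mathcal B_g$ satisfies $\|\hat B-B\|_F\le C\sqrt J\eps$. For all $W\in[-\Lambda,\Lambda]^{J\times K}$,
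\[
|D_m(W,\hat B)-D_m(W,B)|\le\frac{3\Lambda}J\sum_j\|\hat\beta_j-\beta_j\|_\infty\le C\eps.
\]
The matrix $W_g\in\mathcal W_g$ computed from $(\hat B,m)$ therefore satisfies
\begin{equation}\label{eq:eta}
D_m(W_g,B)\le\eta:=\omega(B)+C\eps.
\end{equation}
If $\eta>1/(2K)$, then $\omega(B)\ge1/(4K)$. In that case \eqref{eq:pilot} gives $\ell(\hat\Pi,\Pi)\le C(\eps+2\kappa)\le C\delta$, and we are done. Assume from now on that $\eta\le1/(2K)$.

Let $G=W_g^\top B/J$. Apply \eqref{eq:eta} and Lemma~\ref{lem:ideal}(a) to the identity function with $\pi=e_k$. This shows that the entries of $G-I$ are at most $\eta$ in absolute value, so $G$ is invertible and $G^{-1}=O(1)$. Next apply them to $d$, for which $\|d\|_{(s)}\le C\kappa$. This gives
\[
W_g^\top\E x_{\hat b,i}/J=G\pi_i+y_m(d,\pi_i)\pi_i+O(\kappa\eta)=y_m(h,\pi_i)\,G\pi_i+O(\kappa\eta).
\]
Here $\E x_{\hat b,i}$ means $\E x_{b,i}$ evaluated at $b=\hat b$, as does $\E X_{\hat b}$ above. The second equality uses $y_m(h,\pi)=1+y_m(d,\pi)$, $|y_m(d,\pi)|\le C\kappa$, and $G\pi_i=\pi_i+O(\eta)$.

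Since $\kappa\eta\le C\delta$, equations \eqref{E3} and \eqref{eq:pass} provide a matrix $H$ with $H\hat\pi_i=y_m(h,\pi_i)G\pi_i+O(\delta)$ for all $i\notin F_g$. Put $A_g=(y_*G)^{-1}H$ and $t_i=y_m(h,\pi_i)/y_*$. By \eqref{eq:ystar},
\begin{equation}\label{eq:proj}
A_g\hat\pi_i=t_i\pi_i+O(\delta)\quad(i\notin F_g),\qquad |t_i|\le C,\qquad t_{i_1}=\dots=t_{i_K}=1.
\end{equation}

\medskip\noindent\emph{Step 5: removing the multipliers.} Let $U$ be the $K\times K$ matrix whose columns are $\hat\pi_{i_1},\dots,\hat\pi_{i_K}$, the estimates for the true pure subjects. Its columns lie in $\Delta$, and it does not depend on a fold.

Fix any subject $i$. One of the $K+2$ folds, say $F_g$, contains none of $i,i_1,\dots,i_K$. By \eqref{eq:proj}, $A_gU=I+O(\delta)$. Thus $A_g$ is invertible and $A_g^{-1}=U(A_gU)^{-1}=U+O(\delta)$. Applying this inverse to \eqref{eq:proj} gives $\hat\pi_i=t_iU\pi_i+O(\delta)$. The coordinates of both $\hat\pi_i$ and $U\pi_i$ sum to one, so $t_i=1+O(\delta)$. Therefore
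\begin{equation}\label{eq:U}
\hat\pi_i=U\pi_i+O(\delta)\qquad\text{for every }i\in[N].
\end{equation}

By construction, $\hat\pi_{\hat\imath_k}=e_k$. Equation \eqref{eq:U} then gives $\max_lU(k,l)\ge e_k^\top U\pi_{\hat\imath_k}\ge1-C\delta$ for each $k$. Since $C\delta<1/2$ and the columns of $U$ sum to one, these $K$ large entries lie in different columns. Hence $U=\mathcal P+O(\delta)$ for a permutation matrix $\mathcal P$, and \eqref{eq:U} yields $\ell(\hat\Pi,\Pi)\le C\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:omega}}
\begin{proof}
Fix $m$ and $k$, and put $\phi=-\partial_k\chi_m$, so that $\|\phi\|_\infty\le M^{K+1}$. We construct the $k$-th column of $W$.

(a) We use the norming-set method for local polynomial reproduction; see \cite[Chapter 3]{wendland}. Let $n_0=4Ks^2$. If $n<n_0$, the choice $W=0$ gives $D_m\le3\le Cn^{-s}$. Otherwise, group the cells into boxes whose sides have between $n_0$ and $2n_0$ cells. Fix a box $E$. For a cell $\mathsf c\subset E$ and a function $F$, let $\mathrm{av}_{\mathsf c}F$ be the average of $F(\beta_j)$ over the items in $\mathsf c$.

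Let $p$ be a polynomial of total degree less than $s$, and let $\|p\|_E=\sup_E|p|$. By Markov's inequality for polynomials, each partial derivative of $p$ is at most $2s^2(n/n_0)\|p\|_E$ in absolute value on $E$. So $p$ varies by at most $\|p\|_E/2$ within a cell, and $\|p\|_E\le2\max_{\mathsf c}|\mathrm{av}_{\mathsf c}p|$. It follows that
\[
\Big|\int_Ep\phi\Big|\le2M^{K+1}|E|\max_{\mathsf c}|\mathrm{av}_{\mathsf c}p|.
\]
By the Hahn--Banach theorem, there are numbers $v_{\mathsf c}$ with $\sum_{\mathsf c}|v_{\mathsf c}|\le2M^{K+1}|E|$ and $\sum_{\mathsf c}v_{\mathsf c}\mathrm{av}_{\mathsf c}p=\int_Ep\phi$ for all such $p$.

If $\mathsf c$ contains $J_{\mathsf c}$ items, give each of them the weight $Jv_{\mathsf c}/J_{\mathsf c}$. By Condition~\ref{c3}, its absolute value is at most $Ln^K\cdot2M^{K+1}(2n_0/n)^K=\Lambda$.

For $\pi\in\Delta$, the values $\pi^\top u$ with $u\in E$ lie in an interval of length at most $2n_0/n$. If $\|h\|_{(s)}\le1$, Taylor's formula shows that $h(\pi^\top u)$ is within $Cn^{-s}$ on $E$ of a polynomial of degree less than $s$. The box therefore contributes an error of at most $Cn^{-s}|E|$. Summing over the boxes proves (a).

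(b) Let $\nu$ be the density, and take $w_{jk}=\phi(\beta_j)/\nu(\beta_j)\in[-\Lambda,\Lambda]$. For fixed $\pi$ and bounded $h$, the variable
\[
\Phi(h)=\frac1J\sum_jh(\pi^\top\beta_j)w_{jk}-\int h(\pi^\top u)\phi(u)\,du
\]
is an average of independent centered terms. Since $h(x)=h(0)+\int_0^1h'(t)\mathbf 1\{x>t\}\,dt$,
\[
\sup_{\|h\|_{(s)}\le1}|\Phi(h)|\le\Xi:=|\Phi(1)|+3\int_0^1|\Phi(\mathbf 1\{\cdot>t\})|\,dt.
\]
A variance bound gives $\E\Xi\le C/\sqrt J$, and changing one item changes $\Xi$ by at most $C/J$. By McDiarmid's inequality, $\Xi\le C\sqrt{\log N/J}$ with probability at least $1-N^{-K-5}$. Take a union bound over $m$, $k$, and the at most $(J+1)^{K-1}$ points of $\Delta\cap J^{-1}\mathbb Z^K$. Passing from this grid to all of $\Delta$ costs at most $C/J$, because $\|h'\|_\infty\le3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The term $\eps$ in the lower bound comes from a standard testing argument, included for completeness.

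\begin{lem}\label{lem:fano}
Fix any $B\in[0,1]^{J\times K}$, the scoring $a=(0,1,\dots,Q-1)$, and $f_q(x)=x/S$ with $S=Q(Q-1)/2$. For every estimator, there is a $\Pi$ meeting the requirements on $\Pi$ in Condition~\ref{c1} for which $\E\,\ell(\hat\Pi,\Pi)\ge c\min\{1,\eps\}$.
\end{lem}

\begin{proof}
Use the pure subjects from the proof of Theorem~\ref{thm:nonid}. In $\Pi^{(0)}$, the remaining $N_1\ge N/2\ge2$ subjects have membership $p(0)$. In $\Pi^{(i)}$, $i\in[N_1]$, the $i$-th of them is moved to $p(t)$, where $t=\min\{1,\eps\}/16$. Any two of these matrices are at $\ell$-distance $2t$.

A response is nonzero with probability $2\rho x/Q\le2\rho/3$, where $x=\pi^\top\beta_j$, and it is then uniform on $[Q-1]$. The move changes $x$ by $t|\beta_{j1}-\beta_{j2}|\le2t\,p(0)^\top\beta_j$. If $r_j$ is the probability of a nonzero response before the move, the $\chi^2$-divergence for item $j$ is at most $4t^2r_j/(1-r_j)\le8\rho t^2$. Hence
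\[
\mathrm{KL}\big(\PP_{\Pi^{(i)}}\,\|\,\PP_{\Pi^{(0)}}\big)\le8\rho Jt^2\le\frac{\log N}{32}\le\frac{\log N_1}{16}.
\]
Theorem 2.5 of \cite{tsybakov} applies to $N_1+1\ge3$ hypotheses at mutual distance at least $2t$, with these divergences at most $\vartheta\log N_1$ for some $\vartheta<1/8$. It states that, under one of the hypotheses, the error is at least $t$ with probability at least $\frac{\sqrt{N_1}}{1+\sqrt{N_1}}\big(1-2\vartheta-\sqrt{2\vartheta/\log N_1}\big)$. For $\vartheta=1/16$ this exceeds $1/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:omega}(a), since $\ell\le2$ and $N^{-5}\le\eps$.

For the lower bound, let $n'=\max(n,2)$ and fix an $n'$-lattice $B$. It satisfies Condition~\ref{c3} at resolution $n$. Lemma~\ref{lem:fano} gives risk at least $c\min\{1,\eps\}$. If $\kappa>0$, apply Theorem~\ref{thm:nonid} with radius $\min(\kappa,1)\ge\kappa/L$. Any estimator has the same distribution under the two models of that theorem. By the triangle inequality,
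\[
\E\,\ell(\hat\Pi,\Pi)+\E\,\ell(\hat\Pi,\tilde\Pi)\ge\ell(\tilde\Pi,\Pi)\ge c\kappa n^{-s}.
\]
The larger of the two lower bounds is at least $c\min\{1,\eps+\kappa n^{-s}\}$. Both arguments keep $B$ fixed.
\end{proof}

\end{document}
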